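\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\IG{\mathrm{IG}}
\def\x{\bar{x}}
\def\lo{\underline{\partial}}
\def\up{\overline{\partial}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\title{Single Neurons Suffice: Short Proofs of the Axiomatic Characterizations of Integrated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated Gradients (IG) explains a prediction of a neural network by dividing it among the inputs. Lundstrom and Razaviyayn showed that four different sets of axioms single out this method. We give short, self-contained proofs of their characterizations. The main step is to apply the axioms to a single neuron, where they fix the attribution at once. One use of the Stone--Weierstrass theorem then covers analytic models and ReLU networks together. For ReLU networks the original statements depend on where IG is taken to be defined. We prove them on every domain on which they are true.
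\end{abstract}

\section{Introduction}

A neural network does not report which inputs were responsible for its output. Attribution methods supply such a report, and since there is rarely a ground truth to compare it with, a method is often justified by axioms that no other method satisfies.

For Integrated Gradients \cite{STY}, this justification is the main result of Lundstrom and Razaviyayn \cite{LR}. Their Theorems 3--7 (we use the arXiv numbering) characterize IG in four ways:
\begin{enumerate}
\item among monotone path methods, by symmetry-preserving and affine scale invariance;
\item by linearity, completeness, affine scale invariance, non-decreasing positivity and proportionality;
\item by linearity, completeness, dummy and symmetric monotonicity, in one version for analytic models and two for ReLU networks;
\item by linearity, a rule for monomials and continuity along Taylor approximations.
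\end{enumerate}

We prove the first three by testing the axioms on \emph{neurons}, that is, models $\varphi(c\cdot x)$ with $\varphi$ real analytic on $\R$. A softplus neuron reads off the position of a path, which gives the first. The second and third follow from one lemma about exponential neurons. There is no induction over monomials, no appeal to a cost-sharing theorem, and no separate argument for ReLU networks, of whose structure we use only that they are Lipschitz. The fourth characterization already has an immediate proof, which we include for completeness.

\section{Related Works}

IG is the Aumann--Shapley cost-sharing rule \cite{AS} applied to a model. That rule was characterized through proportionality by Billera and Heath \cite{BH}, Mirman and Tauman \cite{MT}, and Friedman and Moulin \cite{FM}. Young \cite{Young} characterized it through symmetric monotonicity. Uniqueness claims for IG appeared in \cite{STY,SN} and were corrected in \cite{LL,LHR}.

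The closest work is \cite{LR}, which treats the characterizations separately. Its path theorem, like those of \cite{STY,LL}, is argued by contradiction, with a function built for a maximal interval on which the path leaves the diagonal. Its proportionality theorem is reduced to \cite[Theorem 3]{FM}. Its monotonicity theorem follows Young and uses a lexicographic induction followed by polynomial approximation. The last two are then extended to ReLU networks by a second approximation, imported from \cite{LHR}.

Several of our ingredients are borrowed. Using scale invariance and proportionality to price a function of one linear form is classical \cite{BH,MT}. The classical argument, following \cite{AS}, goes on to write polynomials as combinations of powers of linear forms and to approximate in the $C^1$ norm. The density of sums of exponentials is a standard tool for ridge functions \cite{DS}. Adding a steep linear function to make a model monotone, and approximating a partial derivative from one side, are both done in \cite{LHR,LR}. Our contribution is to notice that the same test also resolves symmetric monotonicity and the path theorem, and that one approximation step leads from exponentials to every model.

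\section{Preliminaries}

\subsection{Models and Attribution Notation}

Let $[a,b]\subset\R^n$ be a box with $a_i<b_i$. A \emph{model} is a function $F:[a,b]\to\R$ in one of two classes. The class $\F^1$ consists of the real-analytic functions. The class $\F^2$ consists of the finite compositions of real-analytic layers and layers that apply ReLU to some coordinates. Every model is Lipschitz.

A \emph{baseline attribution method} (BAM) assigns a vector $A(\x,x',F)\in\R^n$ to an input $\x\in[a,b]$, a baseline $x'\in[a,b]$ and a model $F$. When $\x,x'$ are fixed we write $A(F)$, and we put
\[
d=\x-x',\qquad \ell(t)=x'+td,\qquad c\odot d=(c_1d_1,\dots,c_nd_n).
\]
We write $R$ for the box with opposite vertices $x'$ and $\x$. An index $i$ is \emph{active} if $d_i\ne0$.

\subsection{Common Axioms}

All axioms are those of \cite{LR}, and are imposed on the triples where $A$ is defined.
\begin{enumerate}[series=ax]
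\item \emph{Linearity}: $A(\alpha F+\beta G)=\alpha A(F)+\beta A(G)$.
\item \emph{Dummy}: $A_i(F)=0$ when $F$ does not depend on $x_i$.
\item \emph{Completeness}: $\sum_iA_i(F)=F(\x)-F(x')$.
\item \emph{Non-Decreasing Positivity} (NDP): $A(F)\ge0$ when $F$ is non-decreasing along every coordinatewise monotone path from $x'$ to $\x$.
\item \emph{Affine Scale Invariance} (ASI): $A(\x,x',F)=A(T\x,Tx',F\circ T^{-1})$ when $T$ is an invertible affine change of one coordinate and $T\x,Tx'\in[a,b]$.
\end{enumerate}
Because $[a,b]$ is a product of intervals, ASI may be iterated to change several coordinates. Our uniqueness proofs apply it only to neurons, for which $F\circ T^{-1}$ is defined everywhere.

\subsection{Integrated Gradients and Its Domain}

Suppose each pair $\x,x'$ is given a continuous, piecewise smooth path $\gamma:[0,1]\to[a,b]$ from $x'$ to $\x$. The resulting \emph{path method} is
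\[
A_i(F)=\int_0^1\partial_iF(\gamma(t))\,\gamma_i'(t)\,dt .
\]
It is \emph{monotone} if every $\gamma_i$ is monotone. The choice $\gamma=\ell$ gives
\[
\IG_i(F)=d_i\int_0^1\partial_iF(\ell(t))\,dt ,
\]
which is read as $0$ for inactive $i$.

The results of \cite{LR} on $\F^2$ are stated on the set $D_\IG$ of triples where IG is defined. This needs care. Let $F\in\F^2$ be the median of $x_1,x_2,x_3$. Changing one coordinate of $(t,t,t)$ does not change $F$, so all partial derivatives exist and vanish on the diagonal. For $x'=0$ and $\x=(1,1,1)$ the formula gives $\IG(F)=0$, and IG itself violates completeness. We therefore keep the domain explicit.

For $x\in R$, define the lower and upper partial derivatives, in the manner of Clarke \cite{Clarke}, by
\[
\lo_iF(x)=\liminf_{y\to x,\ h\to0}\frac{F(y+he_i)-F(y)}{h},\qquad \up_iF=-\lo_i(-F).
\]
Here $y\in R$ (possibly $y=x$), $h\neq 0$ and $y+he_i\in[a,b]$. The function $\lo_iF$ is bounded because $F$ is Lipschitz, and lower semicontinuous because it is a lower limit. For smooth $P$, the mean value theorem gives $\lo_i(F-P)=\lo_iF-\partial_iP$.

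\begin{definition}[Regular Domain]
A \emph{domain} is a set of triples on which the IG formula is defined, which contains $D^1=[a,b]\times[a,b]\times\F^1$, and which is closed under $F\mapsto\pm F+P$ for $P$ analytic on $\R^n$.\footnote{In \cite{LR}, closure under linear combinations is part of the linearity axiom.} A triple is \emph{regular} if, for every active $i$,
\[
\lo_iF(\ell(t))=\up_iF(\ell(t))\quad\text{for almost every }t .
\]
The common value is then $\partial_iF(\ell(t))$. A domain is regular if all its triples are.
\end{definition}

The domain $D^1$ is regular. So is any triple for which $F|_R$ is $C^1$ near $\ell(t)$ for almost every $t$, which includes the conditions placed on ReLU networks in \cite[Theorem 2 and Corollary 1]{LR}. Two of the theorems below assume regularity. This loses nothing, because they fail without it.

\begin{proposition}\label{prop:sharp}
On any domain that is not regular, some BAM other than IG satisfies all the axioms of Theorems~\ref{thm:prop} and~\ref{thm:sm2}.
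\end{proposition}

The proof is in Appendix~\ref{app:sharp}. No other result depends on it.

\section{Characterizing IG Among Paths with a Softplus Neuron}

The first characterization treats interchangeable inputs alike.
\begin{enumerate}[resume=ax]
\item \emph{Symmetry-Preserving}: if $F$ is invariant under swapping $x_i$ and $x_j$, and $\x_i=\x_j$, $x_i'=x_j'$, then $A_i(F)=A_j(F)$.
\end{enumerate}
The axiom presupposes that coordinates can be swapped, so in this section any two of the intervals $[a_i,b_i]$ share more than a point.\footnote{The proofs in \cite{LR} of this theorem and the next use the stronger condition $[0,1]^n\subseteq[a,b]$.}

\begin{theorem}[{\cite[Theorem 3]{LR}}]\label{thm:path}
On any domain, a monotone path method that satisfies ASI and symmetry-preserving equals IG.
\end{theorem}

Consider a neuron that switches on when $x_i+x_j$ passes a threshold. It credits each of the two inputs with the distance that input still has to travel at that moment. Symmetry forces these distances to agree, so the path is straight. Appendix~\ref{app:path} gives the details.

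\section{Characterizing IG by the Attribution to Exponentials}

The next two characterizations share three lemmas, in which $\x$ and $x'$ are fixed. The first says that on a neuron only the direction of the attribution has to be found.

\begin{lemma}\label{lem:neuron}
Let $A$ be complete and let $F=\varphi(c\cdot x)$ be a neuron with $c\cdot d\ne0$. If $A(F)$ is a multiple of $c\odot d$, then $A(F)=\IG(F)$.
\end{lemma}

Call $A$ \emph{sign-preserving} if, for every $G$ on which it is defined,
\begin{itemize}
\item $A_i(G)=0$ when $i$ is inactive, and
\item $A_i(G)/d_i\ge0$ when $i$ is active and $\lo_iG>0$ on $R$.
\end{itemize}

\begin{lemma}\label{lem:ndp}
If $A$ satisfies linearity and NDP and agrees with IG on linear functions, then $A$ is sign-preserving.
\end{lemma}

The third lemma is the only approximation step. A \emph{test cone} is a nonempty open convex cone contained in an open orthant of $\R^n$. It is closed under addition and spans $\R^n$.

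\begin{lemma}\label{lem:exp}
Let $A$ be a linear, sign-preserving BAM on a regular domain. If $A(e^{c\cdot x})=\IG(e^{c\cdot x})$ for all $c$ in some test cone, then $A(F)=\IG(F)$ for all $F$.
\end{lemma}

The three proofs are in Appendix~\ref{app:lemmas}.

\section{Characterizing IG with Proportionality}

The next axiom concerns models that see only the total of their inputs. It refers to the baseline $0$, so in this section $0\in[a,b]$.
\begin{enumerate}[resume=ax]
\item \emph{Proportionality}: if $F$ is a function of $\sum_ix_i$, then $A(\x,0,F)$ is a multiple of $\x$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 4]{LR}}]\label{thm:prop}
For a BAM $A$ on a regular domain, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies linearity, completeness, ASI, NDP and proportionality.
\item $A=\IG$.
\end{enumerate}
\end{theorem}

A change of units turns a neuron into a function of the total, so Lemma~\ref{lem:neuron} applies. See Appendix~\ref{app:prop}.

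\section{Characterizing IG with Monotonicity}

Monotonicity axioms ask that a larger derivative earn a larger attribution per unit of input.
\begin{enumerate}[resume=ax]
\item \emph{Symmetric Monotonicity}: let $F,G\in\F^1$. If $i$ is inactive, then $A_i(F)=0$. If $i,j$ are active and $\partial_iF\le\partial_jG$ on $R$, then $A_i(F)/d_i\le A_j(G)/d_j$.
\item \emph{$\mathcal C^0$-Symmetric Monotonicity}: the same holds for all $F,G$ in the domain, with the comparison of derivatives replaced by the following. For each $x\in R$ and all sufficiently small $h\ne0$ for which both sides are defined,
\[
\frac{F(x+he_i)-F(x)}h\le\frac{G(x+he_j)-G(x)}h .
\]
\end{enumerate}

\begin{theorem}[{\cite[Theorem 5]{LR}}]\label{thm:sm1}
For a BAM $A$ on $D^1$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies linearity, completeness, dummy and symmetric monotonicity.
\item $A=\IG$.
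\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem 6]{LR}}]\label{thm:sm2}
For a BAM $A$ on a regular domain, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A$ satisfies linearity, completeness, dummy, symmetric monotonicity and NDP.
\item $A$ satisfies linearity, completeness, dummy and $\mathcal C^0$-symmetric monotonicity.
\item $A=\IG$.
\end{enumerate}
\end{theorem}

The partial derivatives of a neuron are multiples of one another. The axiom can therefore compare a neuron with a multiple of itself, which is why no induction is needed. The proof, in Appendix~\ref{app:sm}, does not use dummy, so that axiom can be dropped from both theorems.

\section{Characterizing IG with Monomials}

For a multi-index $m$, let $[x]^m=\prod_ix_i^{m_i}$. Let $T_l$ be the Taylor polynomial of $F$ of order $l$ at $x'$. The last characterization is set out in \cite{LR} under the premise that the derivatives of $T_l$ converge uniformly to those of $F$. We call a triple in $D^1$ a \emph{Taylor triple} if $\nabla T_l\to\nabla F$ uniformly along $\ell$.\footnote{The premise is not automatic. For $F=1/(1+4x^2)$, $x'=0$ and $\x=1$, the numbers $\IG(T_l)=T_l(1)-1$ diverge. Linearity is listed as a hypothesis of this theorem in \cite[Table 1]{LR}.}

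\begin{theorem}[{\cite[Theorem 7]{LR}}]\label{thm:mono}
For a linear BAM $A$ on $D^1$, the following are equivalent:
\begin{enumerate}[label=\roman*.]
\item $A([x-x']^m)=\frac{m}{\|m\|_1}[d]^m$ for all $m$ (read as $0$ for $m=0$), and $A(T_l)\to A(F)$ on Taylor triples.
\item $A=\IG$ on Taylor triples.
\end{enumerate}
\end{theorem}

The known proof is recalled in Appendix~\ref{app:mono}.

\section{Conclusion}

Table~\ref{tab} compares the two sets of proofs. Proportionality and symmetric monotonicity characterize IG for the same reason: each forces a neuron's change in output to be divided in proportion to the terms $c_id_i$ of its change in pre-activation. Linearity and a sign condition then leave no further freedom.

\begin{table}[h]
\centering
\begin{tabular}{|c|p{5.6cm}|p{4.6cm}|}
\hline
Theorem & Proof in \cite{LR} & Proof here\\
\hline\hline
\ref{thm:path} & Contradiction, using a maximal interval and a two-layer ReLU network & Direct evaluation on a softplus neuron\\
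\hline
\ref{thm:prop} & The Friedman--Moulin theorem, then analytic approximants from \cite{LHR} & Rescale a neuron; Lemmas~\ref{lem:neuron}--\ref{lem:exp}\\
\hline
\ref{thm:sm1}, \ref{thm:sm2} & Lexicographic induction, polynomial approximation, then analytic approximants from \cite{LHR} & Compare a neuron with a multiple of itself; Lemmas~\ref{lem:neuron}--\ref{lem:exp}\\
\hline
\ref{thm:mono} & Quoted from earlier work & The known direct computation\\
\hline
\end{tabular}
\caption{Ingredients of the uniqueness proofs.}\label{tab}
\end{table}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

\begin{proof}
Let $\gamma$ be the path from $x'$ to $\x$. By monotonicity its inactive coordinates are constant. For active $i$, put $u_i(x)=(x_i-x_i')/d_i$ and $\tau_i=u_i\circ\gamma$. Then $\tau_i$ is absolutely continuous and non-decreasing from $0$ to $1$.

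Fix distinct active $i,j$ and a time $t_0$. Let $r=\tau_i(t_0)+\tau_j(t_0)$ and
\[
F=s_k(u_i+u_j-r),\qquad s_k(z)=\tfrac1k\log(1+e^{kz}).
\]
Choose $p<q$ in $[a_i,b_i]\cap[a_j,b_j]$, and change the coordinates $x_i,x_j$ to $p+(q-p)u_i$ and $p+(q-p)u_j$. Both new coordinates have baseline $p$ and input $q$, and $F$ is symmetric in them. By ASI and symmetry-preserving,
\[
0=A_i(F)-A_j(F)=\int_0^1s_k'(\tau_i+\tau_j-r)\,(\tau_i'-\tau_j')\,dt .
\]
We have $0\le s_k'\le1$, and as $k\to\infty$, $s_k'(z)$ tends to $0$ for $z<0$ and to $1$ for $z>0$. On the interval where $\tau_i+\tau_j=r$, both functions are constant. Dominated convergence therefore gives
\[
0=\int_{t_0}^1(\tau_i'-\tau_j')\,dt=\tau_j(t_0)-\tau_i(t_0).
\]
So the $\tau_i$ are all one function $\tau$, and $\gamma=\ell\circ\tau$. Substituting $v=\tau(t)$ in the path integral gives $A=\IG$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:neuron}--\ref{lem:exp}}\label{app:lemmas}

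\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
The vector $\IG(F)=(c\odot d)\int_0^1\varphi'(c\cdot\ell(t))\,dt$ is also a multiple of $c\odot d$, and its entries also sum to $F(\x)-F(x')$. Since $c\cdot d\ne0$, only one multiple has that sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ndp}]
Suppose $H$ does not decrease on $R$ when $x_i$ alone moves toward $\x_i$. Since $H$ is Lipschitz, for large $K$ the function $H+K\sum_{j\ne i}d_jx_j$ has this property in every coordinate, so NDP applies to it. As $A_i(x_j)=\IG_i(x_j)=0$ for $j\ne i$, we obtain $A_i(H)\ge0$. If $i$ is inactive, take $H=\pm G$. If $i$ is active and $\lo_iG>0$ on $R$, then $G$ is increasing in $x_i$ on $R$, and we take $H=d_iG$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $C$ be the cone and $E$ the span of the functions $e^{c\cdot x}$, $c\in C$. By linearity, $A=\IG$ on $E$. The space $E$ is an algebra because $C+C\subseteq C$. It separates points because $C$ spans $\R^n$, and it contains a positive function. By the Stone--Weierstrass theorem it is uniformly dense in the continuous functions on $R$. Also $\partial_iE=E$, because no $c\in C$ has a zero entry.

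For inactive $i$, both $A_i$ and $\IG_i$ vanish. Let $i$ be active and put $g=\lo_iF$. Since $g$ is bounded and lower semicontinuous, the continuous functions
\[
g_k(x)=\min_{y\in R}\big(g(y)+k\|x-y\|\big)
\]
increase pointwise to $g$. Choose $P_k\in E$ with $g_k-\frac1k<\partial_iP_k<g_k$ on $R$. Then $\lo_i(F-P_k)=g-\partial_iP_k>0$, so sign-preservation and dominated convergence give
\[
\frac{A_i(F)}{d_i}\ \ge\ \frac{A_i(P_k)}{d_i}=\int_0^1\partial_iP_k(\ell(t))\,dt\ \longrightarrow\ \int_0^1g(\ell(t))\,dt=\frac{\IG_i(F)}{d_i}.
\]
The last equality holds by regularity. The same inequality for $-F$ gives $A_i(F)=\IG_i(F)$.
\end{proof}

\section{IG Satisfies the Axioms on a Regular Domain}\label{app:converse}

Linearity, dummy and the vanishing of inactive components are clear from the formula. An affine change of coordinate $i$ carries segment to segment, and multiplies $d_i$ and $\partial_iF$ by reciprocal factors. This gives ASI.

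For active $i,j$, the hypotheses of NDP, proportionality and either form of symmetric monotonicity give, respectively,
\[
d_i\,\partial_iF\ge0,\qquad \partial_iF=\partial_jF,\qquad \partial_iF\le\partial_jG
\]
at $\ell(t)$ for almost every $t$. Integrating gives those axioms.

For completeness, pass from $\ell(t)$ to $\ell(t+h)$ one active coordinate at a time. By regularity, for almost every $t$ the step in coordinate $i$ changes $F$ by $hd_i\,\partial_iF(\ell(t))+o(h)$. Hence $(F\circ\ell)'(t)=\sum_{i\text{ active}}d_i\,\partial_iF(\ell(t))$ almost everywhere. Since $F\circ\ell$ is Lipschitz, this integrates to $F(\x)-F(x')$.

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

\begin{proof}
Appendix~\ref{app:converse} shows ii $\Rightarrow$ i. Assume i, and fix $\x,x'$. If $d=0$, then NDP applied to $\pm F$ gives $A(F)=0$. So let $d\ne0$.

Since $0\in[a,b]$, we can choose an open orthant in which each $c$ satisfies $\varepsilon\,c\odot d\in[a,b]$ for small $\varepsilon>0$. Intersect it with one of the half-spaces $\pm\,c\cdot d>0$ to obtain a test cone $C$.

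Let $F=\varphi(c\cdot x)$ with $c\in C$, and put $Tx=\varepsilon\,c\odot(x-x')$. Then
\[
Tx'=0,\qquad T\x=\varepsilon\,c\odot d,\qquad F(T^{-1}y)=\varphi\Big(c\cdot x'+\varepsilon^{-1}\sum_iy_i\Big).
\]
By ASI and proportionality, $A(F)$ is a multiple of $c\odot d$. By Lemma~\ref{lem:neuron}, $A(F)=\IG(F)$.

Take $\varphi(z)=z$. As $C$ spans $\R^n$, $A$ agrees with IG on linear functions, so it is sign-preserving by Lemma~\ref{lem:ndp}. Now take $\varphi=\exp$ and apply Lemma~\ref{lem:exp}.
\end{proof}

\section{Proof of Theorems~\ref{thm:sm1} and~\ref{thm:sm2}}\label{app:sm}

\begin{proof}
By Appendix~\ref{app:converse}, IG satisfies all three lists of axioms. Conversely, let $A$ satisfy one of them. We may assume $d\ne0$, since inactive components vanish (by NDP applied to $\pm F$ in the case of Theorem~\ref{thm:sm2}.i).

In every case $A$ is symmetrically monotone. Indeed, if $F,G\in\F^1$ and $\partial_iF\le\partial_jG$ on $R$, then the $\mathcal C^0$ axiom applies to $F$ and $G+\varepsilon x_j$ for each $\varepsilon>0$, and linearity lets us send $\varepsilon$ to $0$.

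Let $C$ be an open orthant on which $c_id_i\ge0$ for all $i$, so that $c\cdot d>0$. For $F=\varphi(c\cdot x)$ with $c\in C$ we have $\partial_i(F/c_i)=\partial_j(F/c_j)$. Symmetric monotonicity, used in both directions, gives
\[
\frac{A_i(F)}{c_id_i}=\frac{A_j(F)}{c_jd_j}\qquad\text{for all active }i,j .
\]
The inactive components of $A(F)$ vanish, so $A(F)$ is a multiple of $c\odot d$. By Lemma~\ref{lem:neuron}, $A(F)=\IG(F)$. In particular, $A$ agrees with IG on $e^{c\cdot x}$ for $c\in C$, and on all linear functions.

Finally, $A$ is sign-preserving. Under Theorem~\ref{thm:sm2}.i this is Lemma~\ref{lem:ndp}. In the other two cases it is the monotonicity axiom applied to the pair $0,G$ with $j=i$. Lemma~\ref{lem:exp} gives $A=\IG$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

\begin{proof}
For $m\ne0$ we have $\IG_i([x-x']^m)=m_i[d]^m\int_0^1t^{\|m\|_1-1}dt=\frac{m_i}{\|m\|_1}[d]^m$. On a Taylor triple, uniform convergence gives $\IG(T_l)\to\IG(F)$. Polynomials form Taylor triples, so ii implies i. Under i, linearity gives $A(T_l)=\IG(T_l)$, and ii follows by taking limits.
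\end{proof}

\section{Regularity Is Necessary: Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We average derivatives over points near the segment, as in the nondifferentiable value theory of Mertens \cite{Mer} and Haimanko \cite{Hai}, but we bias the average.

\begin{proof}
Take an irregular triple in the domain, with model $F_0$, segment $\ell_0$ and set of active indices $J_0$. After replacing $F_0$ by $-F_0$ if necessary, some $i\in J_0$ satisfies
\begin{equation}\label{gap}
\int_0^1\up_iF_0(\ell_0(t))\,dt>\int_0^1\partial_iF_0(\ell_0(t))\,dt .
\end{equation}

For any pair $\x,x'$ with active set $J\neq\emptyset$, identify $R$ with $[0,1]^J$ through $u_j=(x_j-x_j')/d_j$. For $0<t<1$, let $B^J_{k,t}$ be the set of $u\in(0,1)^J$ within distance $1/k$ of $(t,\dots,t)$. When $J=J_0$, keep only those $u$ at which, in the box of the irregular triple, $\partial_iF_0$ exists and exceeds $\up_iF_0(\ell_0(t))-1/k$. This set has positive measure. Otherwise Fubini's theorem and continuity would bound every difference quotient near $\ell_0(t)$ by $\up_iF_0(\ell_0(t))-1/k$, contrary to the definition of $\up_i$.

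Fix a Banach limit $\operatorname{LIM}$, that is, a positive linear extension of the limit to all bounded sequences. For $g\in L^\infty(R)$ and $j\in J$ put
\[
\Lambda(g)=\operatorname*{LIM}_{k\to\infty}\int_0^1\frac1{|B^J_{k,t}|}\int_{B^J_{k,t}}g\,du\,dt,\qquad A_j(F)=d_j\,\Lambda(\partial_jF),
\]
and let $A_j(F)=0$ for inactive $j$. This is defined because $F$ is Lipschitz. By \eqref{gap}, $A\ne\IG$. The functional $\Lambda$ is linear and positive, does not depend on $j$, and in the coordinates $u$ depends only on $J$. All the required axioms except completeness follow as in Appendix~\ref{app:converse}.

For completeness, replace each ReLU in $F$ by the identity or by zero, in all possible ways. This gives finitely many analytic functions $H$, and at each point $F$ equals one of them. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applying this on $R$ and on the segment, we have for almost every $x\in R$ and almost every $t$:
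\begin{align*}
H(x)=F(x)\ &\Longrightarrow\ \textstyle\sum_{j\in J}d_j\,\partial_jF(x)=d\cdot\nabla H(x),\\
H(\ell(t))=F(\ell(t))\ &\Longrightarrow\ (F\circ\ell)'(t)=d\cdot\nabla H(\ell(t)).
\end{align*}
By continuity, any $H$ that agrees with $F$ at a point close enough to $\ell(t)$ also agrees with it at $\ell(t)$. So for almost every $t$, the average of $\sum_{j\in J}d_j\,\partial_jF$ over $B^J_{k,t}$ tends to $(F\circ\ell)'(t)$. Dominated convergence gives $\sum_jA_j(F)=F(\x)-F(x')$.
\end{proof}

\end{document}
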